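# Exact Analysis and Synthesis with Sigmoidal Wavelets: The Minimal Number of Mother Wavelets

Claude

*Autonomous unpublished manuscript*

## Abstract

Pati and Krishnaprasad represent each $f\in L^2(\mathbb R)$ by a sigmoidal network whose output weights involve the inverse of a frame operator. We determine how many mother wavelets are needed if the weights are instead to be the coefficients of $f$ in a dual wavelet frame. For finitely many wavelets, each a finite sum of logistic sigmoids, some power of the dilation stepsize must be rational. If the first such power is $p/r$ in lowest terms, the least number of mother wavelets is $p+r-1$, and it is $p+r$ if the dual wavelets are sigmoidal too. Both numbers are attained, for every translation stepsize, by explicit wavelets of at most three neurons. In particular, a single sigmoidal wavelet never has a wavelet dual. The number $p+r$ remains optimal when both sides range over all exponentially decaying wavelets with rapidly decreasing Fourier transforms. No finite family of such wavelets generates a tight frame, which extends Battle's theorem from orthonormal bases to tight frames. Finally, the wavelets dual to a sigmoidal family cannot all have two vanishing moments.

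## 1 Introduction

In [17], Pati and Krishnaprasad combine three sigmoids into a mother wavelet $\psi$ whose translates and dilates $\psi_{mn}$ form a frame for suitable stepsizes. A network with one hidden layer then implements any $f\in L^2(\mathbb R)$ through the expansion

$$f=\sum_{m,n}\langle f,S^{-1}\psi_{mn}\rangle\,\psi_{mn}, \tag{1}$$

where $S$ is the frame operator. As they observe, computing $S^{-1}$ can be expensive unless the frame is nearly tight. Later wavelet constructions of networks [15, 19] also rely on dual frames that are not given in closed form.

The best one could ask of (1) is that the weights be wavelet coefficients themselves. This suggests three questions.

1. Can finitely many sigmoidal wavelets generate a tight frame?
2. If not, how many are needed before the frame has a dual made of wavelets, or of sigmoidal wavelets?
3. How many vanishing moments can that dual have? This governs the decay of the weights of a smooth function.

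We answer all three. The answers for dilation stepsize $2$ are collected in Table 1.

| Synthesis wavelets | Analysis wavelets | Least number of mother wavelets |
|---|---|---|
| sigmoidal | arbitrary | 2 |
| sigmoidal | sigmoidal | 3 |
| sigmoidal | the same (tight frame) | no finite number |
| sigmoidal | all with two vanishing moments | no finite number |

*Table 1: Dyadic dual pairs, for any translation stepsize.*

The closest earlier obstruction is due to Battle [1]: an orthonormal wavelet cannot decay exponentially in both time and frequency. Exponential decay in time and bounded derivatives of all orders are already incompatible with orthonormality [9, Section 5.5]. The proof uses orthogonality between scales to produce infinitely many vanishing moments. Redundant frames have no such orthogonality, and we shall see that the conclusion survives for tight frames but fails for dual pairs.

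On the constructive side, compactly supported tight frames and dual pairs of any finite smoothness are obtained from refinable functions [11, 12, 18]. Han and Shen [13] reach infinite smoothness by letting the wavelets change with the scale. The canonical dual of a wavelet frame need not consist of wavelets even when another dual does [10], and approximate duals are studied in [2]. To our knowledge, neither the exact counts below nor the obstruction for tight frames has appeared in the literature.

Section 2 fixes terminology. In Section 3 we construct the dual pairs. In Section 4 we prove that they are minimal among exponentially decaying pairs with the same smoothness, and we rule out tight frames. In Section 5 we use the particular form of the logistic function to treat completely arbitrary duals. Three auxiliary estimates are proved in the Appendix.

## 2 Sigmoidal Wavelets and Dual Affine Frames

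This section introduces the wavelets under study and recalls the one result from frame theory that we need. We write $\hat f(\xi)=\int f(x)e^{-2\pi \mathrm i x\xi}dx$ and $s(x)=(1+e^{-x})^{-1}$. A function is *rapidly decreasing* if it is $O(|\xi|^{-N})$ at infinity for every $N$.

### 2.1 Three Classes of Wavelets

**Definition 2.1** *A function $\psi\in L^2(\mathbb R)$ is*

1. *localized if $e^{c|x|}\psi\in L^1(\mathbb R)$ for some $c>0$;*
2. *doubly localized if it is localized and $\hat\psi$ is rapidly decreasing;*
3. *sigmoidal if it is a finite linear combination of functions $s(wx-I)$ with $w,I\in\mathbb R$.*

*A finite family has one of these properties if each of its members does.*

Since $s(-x)=1-s(x)$, a sigmoidal function can be written as $c_0+\sum_{i\ge1} c_i s(q_i(x-t_i))$ with slopes $q_i>0$. Square integrability forces $c_0=\sum_{i\ge1} c_i=0$, so the function decays exponentially. From $\widehat{s'}(\xi)=2\pi^2\xi/\sinh(2\pi^2\xi)$ we obtain

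$$\hat\psi(\xi)=\sum_{i\ge1}\frac{\pi c_i}{\mathrm i\,q_i}\,\frac{e^{-2\pi \mathrm i t_i\xi}}{\sinh(2\pi^2\xi/q_i)},\qquad \xi\ne0. \tag{2}$$

Thus sigmoidal functions are doubly localized. So are the Mexican hat and all functions in $C_c^\infty(\mathbb R)$.

### 2.2 Dual Pairs

Fix stepsizes $a>1$ and $b>0$, and let $\psi_{mn}(x)=a^{n/2}\psi(a^nx-mb)$ for $m,n\in\mathbb Z$. A system is *Bessel* if it has an upper frame bound.

**Definition 2.2** *Families $\Psi=(\psi^1,\dots,\psi^L)$ and $\tilde\Psi=(\tilde\psi^1,\dots,\tilde\psi^L)$ in $L^2(\mathbb R)$ form a dual pair of size $L$ if both generate Bessel systems and*

$$f=\sum_{\ell=1}^L\sum_{m,n}\langle f,\tilde\psi^\ell_{mn}\rangle\,\psi^\ell_{mn}\qquad\text{for all } f\in L^2(\mathbb R). \tag{3}$$

*We then call $\tilde\Psi$ a wavelet dual of $\Psi$.*

The relation is symmetric, and both systems are frames. A tight frame is, after normalization, its own dual. The substitution $\psi\mapsto b^{1/2}\psi(b\,\cdot)$ preserves the classes of Definition 2.1 and reduces any $b$ to $1$. All proofs are therefore given for $b=1$.

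**Definition 2.3** *The stepsize $a$ is of type $(p,r)$ if there is a least integer $\nu\ge1$ for which $\alpha=a^\nu$ is rational, and $\alpha=p/r$ in lowest terms.*

Note that $p>r\ge1$. To a dual pair we attach

$$F=(\hat\psi^1,\dots,\hat\psi^L),\qquad G=(\hat{\tilde\psi}{}^1,\dots,\hat{\tilde\psi}{}^L),\qquad K(\eta,\xi)=\langle F(\eta),G(\xi)\rangle,$$

with the standard inner product of $\mathbb C^L$. The following holds for every real $a>1$; see [6, Theorem 4] and [14].

**Theorem 2.1** *For a dual pair with $b=1$, the sums $\sum_n|F(a^n\xi)|^2$ and $\sum_n|G(a^n\xi)|^2$ are essentially bounded. Moreover, for each $k\in\mathbb Z$ and almost every $\xi$,*

$$\sum_{n:\ a^nk\in\mathbb Z}K\big(a^n(\xi+k),a^n\xi\big)=\delta_{k0}. \tag{4}$$

## 3 Dual Pairs From Sigmoids

In this section we build dual pairs from differences of two smoothing operators. Summing such differences over all scales is the principle of the Laplacian pyramid [5], of the extension principles [18], and of [16]. The smoothing operators are close to the network operators of [8]. Our task is to factor one difference through as few wavelets as possible, without a refinement equation.

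Call $\sigma$ a *switch* if it is nondecreasing, $\sigma(x)+\sigma(-x)=1$, and $0\le\sigma(x)\le Ce^{cx}$ for some $C,c>0$. Examples are $s(qx)$ with $q>0$, and the unit step. Let $\sigma$ and $\tilde\sigma$ be switches. A tilde will indicate that $\tilde\sigma$ is used in place of $\sigma$.

The function $\varphi(x)=\sigma(x)-\sigma(x-1)$ is nonnegative, has integral $1$, and its integer translates sum to $1$. For $t>0$ put

$$P_tf=t\sum_{m\in\mathbb Z}\langle f,\tilde\varphi(t\cdot-m)\rangle\,\varphi(t\cdot-m).$$

This operator has kernel $t\kappa(tx,ty)$, where $0\le\kappa(x,y)\le Ce^{-c|x-y|}$ for suitable constants and $\int\kappa(x,y)\,dy=1$. Consequently

$$\|P_tf-f\|\le C\int e^{-c|z|}\,\|f(\cdot-z/t)-f\|\,dz,\qquad |P_tf|\le Cte^{-ct|\cdot|}*|f| .$$

By dominated convergence, applied on the Fourier side for the second bound, we have the strong limits

$$P_t\to I\quad(t\to\infty),\qquad P_t\to0\quad(t\to0). \tag{5}$$

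Let $a$ be of type $(p,r)$. For integers $t\ge1$ and $1\le i<t$ define

$$\begin{aligned}
h_{t,i}(x)&=\sigma(tx)-(i+1)\,\sigma(tx-i)+i\,\sigma(tx-i-1),\\
w_t(x)&=2\sigma(tx)-\sigma(tx-t)-\sigma(tx+t),\\
g(x)&=\sigma(px)-\sigma(rx).
\end{aligned} \tag{6}$$

Also let $u_t(x)=\sigma(tx)-\sigma(tx-t)$. Then

$$u_t=\sum_{j=0}^{t-1}\varphi(t\cdot-j),\qquad h_{t,i}=\sum_{j=0}^{i-1}\varphi(t\cdot-j)-i\,\varphi(t\cdot-i),\qquad w_t=u_t-u_t(\cdot+1).$$

Hence $h_{t,i}$ and $w_t$ have integral zero, and so does the odd function $g$. All three decay exponentially and have bounded variation. By Lemma A.1 they generate Bessel systems.

Write $u\odot v$ for the operator $f\mapsto\sum_m\langle f,v(\cdot-m)\rangle u(\cdot-m)$. For integer $t$,

$$P_t=t\sum_{j=0}^{t-1}\varphi(t\cdot-j)\odot\tilde\varphi(t\cdot-j).$$

We pass to the orthonormal basis of $\mathbb R^t$ consisting of $t^{-1/2}(1,\dots,1)$ and the vectors $(i(i+1))^{-1/2}(1,\dots,1,-i,0,\dots,0)$ with $i$ leading ones. This gives

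$$P_t=u_t\odot\tilde u_t+\sum_{i=1}^{t-1}\frac{t}{i(i+1)}\,h_{t,i}\odot\tilde h_{t,i}.$$

The function $u_t$ has nonzero integral, but it can be eliminated from $P_p-P_r$. We have $u_p-u_r=g-g(\cdot-1)$, so summation by parts in $m$ yields

$$u_p\odot\tilde u_p-u_r\odot\tilde u_r=(u_p-u_r)\odot\tilde u_p+u_r\odot(\tilde u_p-\tilde u_r)=g\odot\tilde w_p+w_r\odot\tilde g .$$

Therefore

$$P_p-P_r=\sum_{i=1}^{p-1}\frac{p}{i(i+1)}h_{p,i}\odot\tilde h_{p,i}-\sum_{i=1}^{r-1}\frac{r}{i(i+1)}h_{r,i}\odot\tilde h_{r,i}+g\odot\tilde w_p+w_r\odot\tilde g . \tag{7}$$

Conjugation by the dilation by $a^n$ turns the left side into $P_{ra^{n+\nu}}-P_{ra^n}$. By (5), these operators sum over $n\in\mathbb Z$ to $\nu I$. Let $\Psi$ consist of the left factors in (7). Let $\tilde\Psi$ consist of the right factors, multiplied by the displayed coefficients and by $1/\nu$. Then (3) holds.

There are $p+r$ terms in (7). For the unit step $g=0$, so one term disappears for each side on which the unit step is used. We have arrived at the following result.

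**Theorem 3.1** *Let $a$ be of type $(p,r)$ and let $b>0$. There exist dual pairs*

1. *of size $p+r$, with both families sigmoidal;*
2. *of size $p+r-1$, with $\Psi$ sigmoidal and $\tilde\Psi$ consisting of compactly supported step functions;*
3. *of size $p+r-2$, with both families consisting of compactly supported step functions.*

*Each sigmoidal wavelet has at most three neurons, and the slope $q$ in $\sigma(x)=s(qx)$ is arbitrary.*

**Remarks:**

(a) Let $s_q(x)=s(qx)$, and let $\psi(x)=s_q(x+2)-2s_q(x)+s_q(x-2)$ be the wavelet of [17]. Put

$$h(x)=\psi(2x-2),\qquad \gamma(x)=s_q(2x)-s_q(x),\qquad \theta(x)=s_q(2x+4)-2s_q(2x)+s_q(2x-4).$$

For $a=b=2$ and every $q>0$, the construction gives the following replacement for (1):

$$f=\frac12\sum_{m,n}\Big(\langle f,h_{mn}\rangle h_{mn}-\langle f,\gamma_{mn}\rangle\psi_{mn}-\langle f,\theta_{mn}\rangle\gamma_{mn}\Big).$$

(b) Taking $\sigma=\tilde\sigma$ with $\sigma'\in C_c^\infty$ gives a dual pair of size $p+r$ in which every wavelet belongs to $C_c^\infty(\mathbb R)$.

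## 4 Lower Bounds for Localized Wavelets

In this section we show that the sizes in Theorem 3.1 cannot be reduced by using other localized functions with the same smoothness. No multiresolution structure is assumed.

### 4.1 Reduction to Linear Algebra

Let $\mathbb K$ be the field of quotients of complex-valued real-analytic functions on $\mathbb R$. It is closed under conjugation, under dilations, and under the shift $\tau u(\xi)=u(\xi+1)$. A nonzero element has only isolated zeros, each of finite order. If $\Psi$ is localized, then $F\in\mathbb K^L$. Define

$$\Sigma=\{k\in\mathbb Z:\ K(\xi+k,\xi)\text{ is not almost everywhere zero}\}.$$

The first lemma is a variant of the known obstructions to good localization at irrational dilations [3, 7].

**Lemma 4.1** *If a localized family has a wavelet dual, then $\Sigma$ contains $0$ and a nonzero integer, and $a$ is of some type $(p,r)$.*

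*Proof.* Equation (4) with $k=0$ shows that $0\in\Sigma$. The vectors $F,\tau F,\dots,\tau^LF$ are dependent over $\mathbb K$. Shifting a dependence relation, we write $F$ as a finite sum $\sum_{k\ne0}c_k\tau^kF$. Pairing with $G(\xi)$ shows that $\Sigma$ contains some $k\neq0$. If no positive integer power of $a$ were rational, then (4) for this $k$ would consist of the single term $n=0$, a contradiction. ∎

For $k\ne0$, only multiples of $\nu$ occur in (4), which becomes

$$\sum_{j:\ \alpha^jk\in\mathbb Z}K\big(\alpha^j(\xi+k),\alpha^j\xi\big)=0\qquad(k\ne0). \tag{8}$$

If $p\nmid k$, only indices $j\ge0$ occur. If also $r\nmid k$, only $j=0$ occurs. Hence

$$\Sigma\subset p\mathbb Z\cup r\mathbb Z. \tag{9}$$

We may normalize so that $\gcd\Sigma=1$. Indeed, let $N=\gcd\Sigma$ and replace $F(\xi),G(\xi)$ by $F(N\xi),G(N\xi)$. In (4) at the point $(Nk,N\xi)$, the terms with $a^nNk\notin N\mathbb Z$ vanish. So the new functions satisfy (4), and $\Sigma$ becomes $\Sigma/N$. Apart from (4), the size bounds below use only boundedness and square integrability of $F,G$ and the properties in Definition 2.1. All of these are preserved.

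After this normalization, (9) provides

$$k_0\in\Sigma\ \text{ with } r\mid k_0,\ p\nmid k_0,\qquad\text{and, if } r>1,\qquad k_1\in\Sigma\ \text{ with } p\mid k_1,\ r\nmid k_1. \tag{10}$$

When $F,G\in\mathbb K^L$, we form the matrix

$$M=(M_{kl})_{k,l\in\mathbb Z},\qquad M_{kl}=\langle\tau^kF,\tau^lG\rangle\in\mathbb K .$$

This is the mixed dual Gramian of a single scale (cf. [18]). It satisfies $\tau M_{kl}=M_{k+1,l+1}$, and its rank over $\mathbb K$ is at most $L$. Also, $M_{kl}\ne0$ exactly when $k-l\in\Sigma$.

Smoothness enters this section only through the next lemma.

**Lemma 4.2** *Let $F,G\in\mathbb K^L$ be bounded and satisfy (8). Suppose that $F$ is rapidly decreasing and $M\ne0$. Then there is a finitely supported row vector $x$ over $\mathbb K$ such that $xM\ne0$ and both $x$ and $xM$ are supported in $p\mathbb Z$.*

*Proof.* Let $M'$ consist of the rows of $M$ with index in $p\mathbb Z$. Let $M''$ consist of the columns of $M'$ with index outside $p\mathbb Z$. Suppose there is no such $x$. Then the rows of $M'$ and $M''$ satisfy the same linear relations, so the two matrices have the same rank $\rho$. Since a nonzero entry of $M$ can be shifted into row $0$, we have $\rho\ge1$.

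Choose a nonzero $\rho\times\rho$ minor $\Delta$ of $M''$, with column set $J$. These columns span the column space of $M'$. By Cramer's rule,

$$M_{kl}=\sum_{t\in J}\frac{\Delta_{t,l}}{\Delta}\,M_{kt}\qquad(k\in p\mathbb Z,\ l\in\mathbb Z),$$

where the $\Delta_{t,l}$ are $\rho\times\rho$ determinants of entries of $M$ and hence uniformly bounded.

Put $v(\eta)=\sup_{l\in\mathbb Z}|K(\eta,\eta+l)|$. This function is rapidly decreasing. Write $\eta=\xi+k$ with $\xi\in[0,p)$ and $k\in p\mathbb Z$. For $t\in J$ we have $p\nmid k-t$, so (8) gives $|K(\eta,\xi+t)|\le\sum_{j\ge1}v(\alpha^j\eta)$. Therefore, almost everywhere,

$$v(\eta)\le \frac{C}{|\Delta(\xi)|}\sum_{j\ge1}v(\alpha^j\eta).$$

The factor $W(\eta)=C/|\Delta(\xi)|$ is $p$-periodic. Also $\log(1+W)$ is locally integrable, because $\Delta$ has finitely many zeros in $[0,p]$, each of finite order. Lemma A.2 gives $v=0$ almost everywhere. Thus $M=0$, a contradiction. ∎

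### 4.2 Counting Mother Wavelets

**Theorem 4.1** *Let $(\Psi,\tilde\Psi)$ be a dual pair of size $L$ in which both families are localized, and let $d\in\{0,1,2\}$ of them be doubly localized. Then $a$ is of some type $(p,r)$, and*

$$L\ \ge\ p+r-2+d .$$

*For every such $a$, every $b$ and every $d$, equality is attained.*

*Proof.* Equality is attained in Theorem 3.1, and the type exists by Lemma 4.1. We normalize as in Section 4.1 and bound the rank of $M$ from below.

Let $E$ be the submatrix of $M$ with rows $k_0+pj$ and columns $pj$, for $0\le j<r$. The difference $k_0+p(j-j')$ is never divisible by $p$, and is divisible by $r$ only when $j=j'$. By (9) and (10), $E$ is diagonal and invertible. Below, $D$ and $D'$ denote other invertible diagonal matrices.

*Case $d=1$.* By symmetry we may assume that $\Psi$ is doubly localized. Take $x$ from Lemma 4.2, and choose $l\in p\mathbb Z$ with $(xM)_l\ne0$. Define shifted rows by $x^{(i)}_k=\tau^ix_{k-i}$. Then $x^{(i)}$ and $x^{(i)}M$ are supported in $i+p\mathbb Z$, and $(x^{(i)}M)_{l+i}\ne0$.

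Take the row combinations $x^{(1)}M,\dots,x^{(p-1)}M$ together with the rows used in $E$. Restrict them to the columns $l+1,\dots,l+p-1$ and the columns used in $E$. The result is

$$\begin{pmatrix}D&0\\ *&E\end{pmatrix},$$

which has rank $p-1+r$.

*Case $d=2$.* Equation (8) is unchanged, up to conjugation and $k\mapsto-k$, when $F$ and $G$ are interchanged. Lemma 4.2 therefore also gives a column vector $y$ with $My\ne0$ and with $y$ and $My$ supported in $p\mathbb Z$. Define $y^{(i)}$ by shifting as before. For $0\le i,i'<p$,

$$x^{(i)}My^{(i')}=\delta_{ii'}\,\tau^i(xMy).$$

Suppose first that $xMy\ne0$. Use the $p$ row combinations $x^{(i)}$, the $p$ column combinations $y^{(i)}$, and the rows and columns of $E$. We obtain

$$\begin{pmatrix}D&X\\ Y&E\end{pmatrix}.$$

Only row $0$ of $X$ can be nonzero. Only the column $i\equiv k_0\pmod p$ of $Y$ can be nonzero, and this is not column $0$. Hence $YD^{-1}X=0$, and the determinant is $\det D\det E\ne0$. The rank is $p+r$.

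Suppose next that $xMy=0$. Choose $k\in p\mathbb Z$ with $(My)_k\ne0$. For $0\le i<p$, use the combinations $x^{(i)}$ and the rows $k+i$, against the combinations $y^{(i)}$ and the columns $l+i$. We obtain

$$\begin{pmatrix}0&D\\ D'&*\end{pmatrix},$$

which has rank $2p>p+r$.

*Case $d=0$.* For $r=1$, see Section A.3. Let $r>1$. The rows $k_1+ri$ and columns $ri$, for $1\le i<p$, form an invertible diagonal submatrix, for the same reason as $E$. Adjoin the rows and columns of $E$, omitting the one index $j$ with $pj\equiv k_1\pmod r$. For the remaining $j$, the number $k_1+ri-pj$ is divisible by neither $p$ nor $r$. The resulting matrix is thus block triangular, of rank $(p-1)+(r-1)$. ∎

**Remark:**

Localization cannot be dropped. For $a=p/r$ there are orthonormal bases generated by $p-r$ bandlimited Schwartz functions; see [4] and the work of Auscher on which it builds.

### 4.3 Tight Frames

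For a tight frame, $M$ is a Gram matrix. Lemma 4.2 then lets us split off an orthogonal piece and move it to a coarser scale, where it needs fewer generators. Such a reduction cannot be repeated indefinitely.

**Theorem 4.2** *For no $a>1$ and $b>0$ does a finite doubly localized family generate a tight frame for $L^2(\mathbb R)$. In particular, no finite sigmoidal family does.*

*Proof.* Suppose one does. By Lemma 4.1, $a$ is of some type $(p,r)$. For a vector $F$ over $\mathbb K$, of any finite length, put

$$K_F(\eta,\xi)=\langle F(\eta),F(\xi)\rangle,\qquad \rho(F)=\dim_{\mathbb K}\operatorname{span}\{\tau^kF:k\in\mathbb Z\}.$$

Call $F$ a *solution* if it is nonzero, bounded and rapidly decreasing, and $K_F$ satisfies (8). For bounded rapidly decreasing vectors, the series in (8) converges absolutely because $j$ is bounded below. The tight frame supplies a solution. Choose a solution $F$ with $\rho(F)$ minimal.

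The $\mathbb K$-valued form $\langle u,v\rangle=\sum u_\ell\overline{v_\ell}$ satisfies $\langle u,u\rangle\ne0$ for $u\ne0$. So every subspace has an orthogonal complement. For $i$ modulo $p$ define

$$U_i=\operatorname{span}\{\tau^kF:\ k\equiv i\},\qquad Z_i=U_i\cap\bigcap_{i'\not\equiv i}U_{i'}^\perp .$$

The spaces $Z_i$ are mutually orthogonal. Since $\tau Z_i=Z_{i+1}$, they have a common dimension $\zeta$. If $x$ is given by Lemma 4.2 with $G=F$, then $\sum_kx_k\tau^kF$ is a nonzero element of $Z_0$. Thus $\zeta\ge1$.

Write $F=H+V$ with $H\in Z_0$ and $V\in U_0\cap Z_0^\perp$. Then $|H|^2+|V|^2=|F|^2$ pointwise, so both parts are bounded and rapidly decreasing. Each $\tau^kV$ lies in $U_k$ and is orthogonal to every $Z_i$, while $\tau^kH\in Z_k$. This has three consequences:

- $\rho(V)\le\rho(F)-p\zeta$;
- $K_F(\xi+k,\xi)=K_H(\xi+k,\xi)+K_V(\xi+k,\xi)$ for all $k\in\mathbb Z$;
- $K_H(\xi+k,\xi)=0$ for integers $k$ with $p\nmid k$.

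Now concatenate $r$ modulated copies of a dilate of $H$:

$$H^\flat(\xi)=r^{-1/2}\big(e^{2\pi\mathrm i t\xi/r}H(\alpha\xi)\big)_{t=0}^{r-1}.$$

For $k\in\mathbb Z$, the value $K_{H^\flat}(\xi+k,\xi)$ equals $K_H(\alpha(\xi+k),\alpha\xi)$ if $r\mid k$, and is zero otherwise. The condition $\alpha^jk\in r\mathbb Z$ is equivalent to $\alpha^{j+1}k\in p\mathbb Z$. So the left side of (8) is the same for $K_{H^\flat}$ as for $K_H$. It follows that the concatenation $(V,H^\flat)$, which is nonzero, is again a solution.

Finally, $\tau^{rm}H^\flat=(\tau^{pm}H)^\flat$, and all the vectors $\tau^{pm}H$ lie in $Z_0$. Since $(cu)^\flat=c(\alpha\,\cdot)u^\flat$ for $c\in\mathbb K$, the vectors $\tau^{rm}H^\flat$ span a space of dimension at most $\zeta$. Hence $\rho(H^\flat)\le r\zeta$, and

$$\rho\big((V,H^\flat)\big)\le\rho(F)-(p-r)\zeta<\rho(F).$$

This contradicts minimality. ∎

**Remark:**

Both halves of double localization are needed. Meyer's orthonormal wavelet is a Schwartz function, and compactly supported orthonormal wavelets exist with any finite smoothness [9].

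## 5 Sigmoidal Wavelets With Arbitrary Duals

In this section $\Psi$ is sigmoidal and $\tilde\Psi$ is any wavelet dual, so $G$ need not even be continuous. By Lemma 4.1, $a$ is of some type $(p,r)$. By (2),

$$F(\xi)=\sum_{\lambda\in\Lambda}\frac{T_\lambda(\xi)}{\sinh(\lambda\xi)}, \tag{11}$$

where $\Lambda\subset(0,\infty)$ is finite, with one element for each slope in use. Each $T_\lambda$ is a vector of trigonometric polynomials with real frequencies. We set $T_\lambda=0$ for $\lambda\notin\Lambda$.

### 5.1 Separation of Slopes

We first show that the cancellation in (8) must take place among neurons of equal slope.

**Lemma 5.1** *For almost every $\xi$, every $\mu>0$ and every $k\in\mathbb Z$, including $k=0$,*

$$B_\mu(k,\xi):=\sum_{j:\ \alpha^jk\in\mathbb Z}\big\langle T_{\mu\alpha^{-j}}(\alpha^j(\xi+k)),\,G(\alpha^j\xi)\big\rangle=0 .$$

*Proof.* By an *exponential sum* we mean a sequence $k\mapsto\sum_tc_tz_t^k$ with finitely many distinct $z_t$ of modulus one. Its mean square over $k\ge0$ is $\sum|c_t|^2$. Its restriction to an arithmetic progression is again an exponential sum. Hence, if it tends to zero as $k\to+\infty$ along a progression, it vanishes on that whole progression.

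Fix $\xi$ such that (8) holds for all $k\neq0$ and $\sup_j|G(\alpha^j\xi)|<\infty$. Each $B_\mu$ has at most $\#\Lambda$ nonzero terms, and the condition $\alpha^jk\in\mathbb Z$ is periodic in $k$. So $B_\mu$ is an exponential sum in $k$, bounded uniformly in $\mu$ and $k$.

Let $k_*\ne0$ and choose $n$ with $p^n\nmid k_*$. On the progression $k_*+p^n\mathbb Z$, only indices $j>-n$ occur. The relevant values of $\mu$ therefore lie in a finite union of increasing geometric sequences. For large $k$ in this progression, (8) and (11) give the absolutely convergent identity

$$\sum_\mu\frac{B_\mu(k,\xi)}{\sinh(\mu(\xi+k))}=0 .$$

Suppose $\mu_0$ is the least $\mu$ for which $B_\mu$ does not vanish identically on the progression. Multiply by $\sinh(\mu_0(\xi+k))$ and let $k\to+\infty$. Since $\sinh(\mu_0t)/\sinh(\mu t)\le e^{-(\mu-\mu_0)t}$ for $\mu>\mu_0$ and $t>0$, we find $B_{\mu_0}(k,\xi)\to0$. Then $B_{\mu_0}$ vanishes on the progression, a contradiction.

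Thus each $B_\mu$ vanishes for all $k\ne0$. Being an exponential sum, it also vanishes at $k=0$. ∎

### 5.2 The Number of Mother Wavelets

**Theorem 5.1** *If a sigmoidal family of size $L$ has a wavelet dual, then $a$ is of some type $(p,r)$ and $L\ge p+r-1$. For every such $a$ and every $b$, equality is attained.*

*Proof.* Equality is attained in Theorem 3.1. For the bound, normalize as in Section 4.1.

Let $\mathcal N$ be the $\mathbb K$-subspace of those $u\in\mathbb K^L$ with $\langle u(\xi),G(\xi)\rangle=0$ almost everywhere. Since $F\notin\mathcal N$, there is a least $\lambda_0\in\Lambda$ such that $\tau^lT_{\lambda_0}\notin\mathcal N$ for some $l\in\mathbb Z$. Put $T=T_{\lambda_0}$.

If $p\nmid k$, only indices $j\ge0$ occur in $B_{\lambda_0}(k,\xi)$. The terms with $j\ge1$ vanish almost everywhere by the minimality of $\lambda_0$. Lemma 5.1 then gives $\tau^kT\in\mathcal N$. In particular $p\mid l$. Together with (9) and (10), we now know that

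- $\mathcal N$ contains $\tau^kT$ for $p\nmid k$, and $\tau^kF$ for $k\notin p\mathbb Z\cup r\mathbb Z$;
- $\mathcal N$ contains neither $\tau^lT$ nor $\tau^{k_0}F$.

Consider a relation over $\mathbb K$,

$$\sum_{i=1}^{p-1}c_i\,\tau^iT+\sum_{j=0}^{r-1}c'_j\,\tau^{k_0+pj}F=0 .$$

Fix $j$ and apply $\tau^{-pj}$. Every term except $(\tau^{-pj}c_j')\,\tau^{k_0}F$ then lies in $\mathcal N$, so $c'_j=0$. Next fix $i$ and apply $\tau^{l-i}$ to what remains. The same reasoning gives $c_i=0$. We have found $p-1+r$ independent vectors in $\mathbb K^L$. ∎

Since $p+r-1\ge2$, we obtain the following.

**Corollary 5.1** *A single sigmoidal wavelet has no wavelet dual, whatever its number of neurons and whatever the stepsizes. In particular, the functions $S^{-1}\psi_{mn}$ in (1) cannot be replaced by a Bessel system of the form $\tilde\psi_{mn}$.*

### 5.3 Vanishing Moments

**Theorem 5.2** *No wavelet dual of a finite sigmoidal family satisfies $G(\xi)=o(|\xi|)$ as $\xi\to0$. In particular, if $(1+|x|)\tilde\psi^\ell\in L^1(\mathbb R)$ for all $\ell$, then $\int x\tilde\psi^\ell(x)\,dx\ne0$ for some $\ell$.*

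*Proof.* Suppose $G(\xi)=o(|\xi|)$. For almost every $\xi$, the numbers

$$t_{j,\lambda}=\frac{\langle T_\lambda(\alpha^j\xi),G(\alpha^j\xi)\rangle}{\sinh(\lambda\alpha^j\xi)}\qquad(j\in\mathbb Z,\ \lambda\in\Lambda)$$

tend to zero as $j\to-\infty$ and are absolutely summable over $j\ge0$. By Lemma 5.1 with $k=0$, for every $\epsilon>0$,

$$\sum_{(j,\lambda):\ \lambda\alpha^j\ge\epsilon}t_{j,\lambda}=\sum_{\mu\ge\epsilon}\frac{B_\mu(0,\xi)}{\sinh(\mu\xi)}=0 .$$

The sum over the pairs with $\alpha^j\ge\epsilon$ differs from this one in a bounded number of terms. Their indices $j$ tend to $-\infty$ as $\epsilon\to0$. Hence $\sum_jK(\alpha^j\xi,\alpha^j\xi)=0$ almost everywhere. Adding this identity at the points $\xi,a\xi,\dots,a^{\nu-1}\xi$ contradicts (4) for $k=0$.

Under the integrability hypothesis, $G$ is continuously differentiable, and $G(0)=0$ by the first assertion of Theorem 2.1. So $G'(0)\ne0$. ∎

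**Remark:**

Under that hypothesis, take $b=1$ and $f\in C_c^1(\mathbb R)$. As $n\to\infty$, uniformly in $m$,

$$\langle f,\tilde\psi^\ell_{mn}\rangle=a^{-3n/2}\Big(f'(a^{-n}m)\int x\,\overline{\tilde\psi^\ell(x)}\,dx+o(1)\Big).$$

Wherever $f'\ne0$, some of the output weights therefore decay exactly like $a^{-3n/2}$, as Haar coefficients do. Further smoothness of $f$ does not improve this rate, and neither do additional neurons or mother wavelets.

## 6 Conclusions and Discussion

The inverse frame operator in the representation of [17] can be eliminated, and Theorems 3.1, 4.1 and 5.1 give the exact cost. For dyadic dilations, two sigmoidal wavelets suffice if the weights may be finite combinations of local averages of $f$. Three suffice if the analysis is also to be carried out by sigmoids. Neither number can be lowered. No finite enlargement of a sigmoidal family makes the frame tight or gives all the dual wavelets a second vanishing moment.

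Part of this is independent of the activation function. Among exponentially decaying dual pairs, each doubly localized side costs exactly one extra mother wavelet, and doubly localized tight frames do not exist.

Our results concern $L^2(\mathbb R)$ and exact reconstruction. Theorem 4.2 gives no numerical lower bound on the ratio of the frame bounds. The results of Section 5 use the form (11) of the logistic spectrum, and we do not know whether Theorem 5.1 holds for every doubly localized family with an arbitrary dual. The corresponding counts in higher dimensions are also left open.

## Appendix

## A Auxiliary Estimates

### A.1 The Bessel Property

The following standard estimate applies to the functions in (6). Zero mean and exponential decay give the required bound near the origin, and bounded variation gives it at infinity.

**Lemma A.1** *If $|\hat\psi(\xi)|\le C\min(|\xi|,|\xi|^{-1})$, then $\{\psi_{mn}\}$ is Bessel for every $a>1$ and $b=1$.*

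*Proof.* The constant $C_1=\sup_\xi\sum_k|\hat\psi(\xi+k)|^{3/2}$ is finite. Periodization and the Cauchy–Schwarz inequality give

$$\sum_m|\langle f,\psi_{m0}\rangle|^2=\int_0^1\Big|\sum_k\hat f(\xi+k)\overline{\hat\psi(\xi+k)}\Big|^2d\xi\le C_1\int|\hat f(\xi)|^2|\hat\psi(\xi)|^{1/2}d\xi .$$

At scale $n$ the same bound holds with $\hat\psi(a^{-n}\xi)$. It remains to note that $\sum_n|\hat\psi(a^{-n}\xi)|^{1/2}$ is bounded. ∎

### A.2 A Dilation Inequality Incompatible With Rapid Decay

The next argument is related to the classical estimates of the infinite products that define refinable functions [9, Chapter 7].

**Lemma A.2** *Let $\alpha>1$. Let $W\ge0$ be periodic with $\log(1+W)$ locally integrable, and let $v\ge0$ be bounded and rapidly decreasing. If $v(\eta)\le W(\eta)\sum_{j\ge1}v(\alpha^j\eta)$ almost everywhere, then $v=0$ almost everywhere.*

*Proof.* Put $S_n(\eta)=\sum_{j\ge n}v(\alpha^j\eta)$. For almost every $\eta$ we have $S_n\le(1+W(\alpha^n\eta))S_{n+1}$ for all $n\ge0$. Hence

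$$S_0\le e^{nA_n}S_n,\qquad A_n(\eta)=\frac1n\sum_{j=0}^{n-1}\log\big(1+W(\alpha^j\eta)\big).$$

By periodicity, the integrals of $A_n$ over a fixed bounded interval are bounded in $n$. Fatou's lemma gives $\liminf A_n(\eta)<\infty$ almost everywhere. For $\eta\ne0$ we have $S_n(\eta)=O(\alpha^{-nN})$ for every $N$. Letting $n\to\infty$ along a subsequence on which $A_n(\eta)$ is bounded, we obtain $S_0(\eta)=0$. ∎

### A.3 The Case $d=0$, $r=1$ of Theorem 4.1

We must show that $L\ge p-1$. Let $R(\xi)$ be the operator on $\ell^2(\mathbb Z)$ with entries

$$R(\xi)_{kl}=\sum_{j\ge1}K\big(p^j(\xi+k),p^j(\xi+l)\big).$$

Its trace norm is at most

$$\sum_{j\ge1}\Big(\sum_k|F(p^j(\xi+k))|^2\Big)^{1/2}\Big(\sum_k|G(p^j(\xi+k))|^2\Big)^{1/2}.$$

The integral of this expression over $[0,1]$ is at most $\sum_{j\ge1}p^{-j}\|F\|_2\|G\|_2<\infty$. For $t>0$, the number $n_t(\xi)$ of singular values of $R(\xi)$ exceeding $t$ is therefore integrable on $[0,1]$. It is also $1$-periodic.

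By (8), the $(k,l)$ entry of $R(\xi)+M(\xi)$ vanishes when $p\nmid k-l$. On the residue class $i+p\mathbb Z$ this matrix is a copy of $R((\xi+i)/p)$. Since $M(\xi)$ has rank at most $L$,

$$\sum_{i=0}^{p-1}n_t\Big(\frac{\xi+i}{p}\Big)\le n_t(\xi)+L .$$

Integrating over $[0,1]$ gives $(p-1)\int_0^1n_t\le L$.

Finally, $R(\xi)_{k_0,0}=-M_{k_0,0}(\xi)$, and this nonzero element of $\mathbb K$ is nonzero almost everywhere. Thus $\lim_{t\downarrow0}n_t\ge1$ almost everywhere, and monotone convergence gives $L\ge p-1$. ∎
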